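# Follower-Oracle Complexity of Stackelberg Equilibrium Seeking for Strongly Monotone Multi-Leader Multi-Follower Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-leader multi-follower Stackelberg game, each leader obtains its gradient from its own linear system in the followers' Hessian. We determine how much of this work the leaders can share. We study smooth games with $m\ge2$ leaders, unconstrained strongly convex followers with condition number $\kappa$, and a strongly monotone pseudo-gradient. Let $\chi$ be the ratio of one leader's normalized smoothness constant to the monotonicity modulus. We count gradients and Hessian–vector products per follower, with no charge for the leaders' computation or communication and no bound on the dimension. For $\kappa$, $\chi$ and $1/\varepsilon$ above absolute constants, the randomized complexity of reducing the initial error by a factor $\varepsilon$ is $\Theta(m\sqrt\kappa\,\chi\log(1/\varepsilon))$. Deterministic algorithms need $\Omega(m^{3/2}\sqrt\kappa\,\chi\log(1/\varepsilon))$ evaluations, which is attained up to a factor $\log(m\chi)$. Both lower bounds hold for quadratic games with two followers. The optimal randomized algorithm merges the leaders' linear systems by random signs and respects a clustered information structure.

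## I. Introduction

Multi-leader multi-follower (MLMF) Stackelberg games describe competing decision makers, such as microgrids or network operators, who anticipate the response of a common population of users. Chen and Yi [1] studied such games under a clustered information structure, where a follower reports to a single leader. Their algorithm estimates the followers' Jacobian-Hessian-inverse (J-H-I) matrices by an inner iteration and spreads them by consensus. They establish linear convergence to the Stackelberg equilibrium (SE) under strong monotonicity.

One pass of that inner iteration takes $q$ Hessian–vector products per follower, where $q$ is the total dimension of the leaders' decisions. With a single leader, one linear system gives the whole gradient [2]. With $m$ leaders, the same device gives $m$ systems. They have a common matrix, and their right-hand sides change slowly. One may therefore hope to merge or reuse them until the followers' work no longer depends on $m$.

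Earlier lower bounds do not decide this question. For a single leader, Ji and Liang [3] and Chen, Ji and Zhang [4] studied the dependence on the follower's condition number. The latter prove $\Omega(\kappa^{3/2}\sqrt{\kappa_x})$ for deterministic algorithms, where $\kappa_x$ is the condition number of a strongly convex upper level. Bounds for games such as [5] charge one unit for an entire pseudo-gradient. Dereziński, Epperly and Meyer [6] prove the randomized bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ for one linear system. Woodworth and Srebro [7] separate deterministic from randomized methods for finite sums, but their oracle accepts one summand per query. A follower accepts any superposition of the leaders' vectors. We know of no earlier bound on the followers' work that grows with the number of leaders.

This paper makes three contributions, under Assumptions 1–3 below and in unrestricted dimension. The lower bounds require $\kappa\ge9$, $\chi\ge60$ and $\varepsilon\le1/20$.

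1. Every randomized algorithm needs $\Omega(m\sqrt\kappa\,\chi\log(1/\varepsilon))$ follower calls. The number of leaders, the inner iteration count and the outer iteration count therefore multiply, even when earlier work is reused. The proof tracks a determinant that measures the unfinished work in the leaders' systems.
2. Every deterministic algorithm needs $\Omega(m^{3/2}\sqrt\kappa\,\chi\log(1/\varepsilon))$ calls. This covers the method of [1], carried out by products, and every deterministic refinement of it.
3. We attain the first bound up to a constant and the second up to a factor $\log(m\chi)$, also for nonquadratic games. Randomization thus saves a factor of order at least $\sqrt m$.

Several tools are borrowed. The inner chain modifies Nesterov's tridiagonal example [8], and nested chains appear in [4]. Postponing the choice of a link until a phase ends is an idea of [7]. The reductions to span methods adapt resisting rotations [9] and Krylov simulation [10], [11]. The algorithm combines random-sign diagonal estimation [12], random truncation [13], [14], and the extragradient scheme of Alacaoglu and Malitsky [15].

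Section II defines the model and the hard games, and Section III gives the algorithm. The results are stated in Section IV and proved in the Appendix.

### A. Notation and Preliminaries

Norms are Euclidean or induced, and $\Pi_V$ is the projection onto $V$. The block of $z$ that belongs to leader $j$ is $[z]_j$, and $\mathbf 1_j$ is the $j$th unit vector of $\mathbb R^m$. For an $r\times r$ matrix $\Sigma\succeq0$ and $c\ge0$, the AM–GM and Minkowski inequalities give
$$(\det\Sigma)^{1/r}\le \operatorname{tr}\Sigma/r,\qquad \det(\Sigma+cI)^{1/r}\ge(\det\Sigma)^{1/r}+c. \tag{1}$$

For a convex $\kappa$-smooth function with minimizer $y^*$, $k$ accelerated gradient steps from $y_0$ leave an optimality gap of at most $2\kappa\|y_0-y^*\|^2/(k+1)^2$ [16, Theorem 4.4]. If the function is $1$-strongly convex, $\lceil16\sqrt\kappa\rceil$ steps thus divide the distance to $y^*$ by at least $8$. We call these steps a *sweep*.

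## II. Problem Formulation

### A. MLMF Stackelberg Games

Leader $j\in\{1,\dots,m\}$ chooses $x^j$ in a nonempty closed convex set $\Omega_j$, and $x\in\Omega=\prod_j\Omega_j\subseteq\mathbb R^q$. Follower $i\in\{1,\dots,N\}$ minimizes $s^i(y^i,x)$ without constraints. Write $y=\operatorname{col}(y^i)\in\mathbb R^p$, $s=\sum_i s^i$, $H=\nabla_y^2s$ and $J=\nabla_x\nabla_ys\in\mathbb R^{q\times p}$.

**Assumption 1.** Each $s^i$ is twice continuously differentiable, $I\preceq H\preceq\kappa I$, and $\|J\|\le1$.

The response $y^*(x)$ is then unique and $1$-Lipschitz. Leader $j$ minimizes $\Phi^j(x)=\theta^j(x,y^*(x))$ over $x^j$, where $\theta^j$ is continuously differentiable. Define its adjoint vector and Lagrangian by
$$\lambda^j(x)=H^{-1}\nabla_y\theta^j\big|_{(x,y^*(x))},\qquad \mathcal L^j(x,y,\lambda)=\theta^j(x,y)-\langle\lambda,\nabla_ys(y,x)\rangle .$$
At $(x,y^*(x),\lambda^j(x))$ we have $\nabla_y\mathcal L^j=0$ and $\nabla_x\mathcal L^j=\nabla\Phi^j(x)$.

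**Assumption 2.** For every $j$ and $w\in\Omega$, the gradient of $\mathcal L^j(\cdot,\cdot,\lambda^j(w))$ is $\ell$-Lipschitz on $\Omega\times\mathbb R^p$.

For quadratic followers, this says that each $\theta^j$ is $\ell$-smooth.

**Assumption 3.** The pseudo-gradient $\Psi=\operatorname{col}(\nabla_{x^j}\Phi^j)$ is $m_\theta$-strongly monotone on $\Omega$, and $\chi:=\ell/m_\theta\ge1$.

There is then a unique SE $(x^\diamond,y^*(x^\diamond))$, characterized by $\langle\Psi(x^\diamond),x-x^\diamond\rangle\ge0$ for all $x\in\Omega$.

**Remark 1.** The normalization in Assumption 1 is a choice of units. As in [1], let the followers be $\mu$-strongly convex. Let $\ell_{\theta,0},\ell_{\theta,1},\ell_{s,1},\ell_{s,2}$ be Lipschitz constants of $\theta^j,\nabla\theta^j,\nabla s^i,\nabla^2s^i$, here taken jointly in all variables. Put $\kappa=\ell_{s,1}/\mu$, substitute $y=\sqrt N\kappa\hat y$, and divide $s$ by $\mu N\kappa^2$. Assumptions 1 and 2 then hold with
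$$\ell=N\kappa^2\big(\ell_{\theta,1}+\sqrt N\,\ell_{s,2}\ell_{\theta,0}/\mu\big).$$
For quadratic followers the second term is absent, and $\theta^j$ need not be Lipschitz.

### B. Networked Games and the Follower Oracle

Each follower belongs to one leader's cluster, and the leaders communicate over a connected graph. For the lower bounds we grant more: the algorithm knows $\Omega$, the constants and all leaders' costs, and it computes and communicates for free.

The followers' costs are available only through *calls*. A call names a point $(x,y)$ and, optionally, a direction. Every follower reports its value and gradient at the point or, if a direction is given, the product of its full Hessian with that direction. A method that forms a Hessian explicitly pays for each column.

The algorithm starts from given data $x_0\in\Omega$, $y_0$ and $\lambda_0^1,\dots,\lambda_0^m$. With $L=\sqrt m\,\ell$, the initial error is defined by
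$$R_0^2=\|x_0-x^\diamond\|^2+\|y_0-y^*(x_0)\|^2+L^{-2}\sum\nolimits_j\|\lambda_0^j-\lambda^j(x_0)\|^2 .$$

**Definition 1.** Fix $m,\kappa,\chi,\varepsilon$. The complexity $\mathsf T_{\rm ran}$ is the least $T$ for which some randomized algorithm makes at most $T$ calls and, with probability at least $1/2$, returns $\hat x$ with $\|\hat x-x^\diamond\|\le\varepsilon R_0$. This must hold for all starting data and all games satisfying Assumptions 1–3, in every finite dimension. The complexity $\mathsf T_{\rm det}$ is defined likewise for deterministic algorithms.

### C. Examples: A Family of Quadratic Games

Both lower bounds use the following family. Let $\kappa\ge9$ and $r=\lfloor m/2\rfloor\ge1$. If $m$ is odd, the spare leader has a scalar decision $t$ and cost $t^2/2$, and is ignored below.

*1) The inner chain.* Put $a=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then
$$a\ge1/2,\qquad \ln(1/a)\le3/\sqrt\kappa. \tag{2}$$
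Let $\mathcal H$ have orthonormal basis $e_0,e_1,\dots$. Let $Se_d=e_{d+1}$ and $D=\operatorname{diag}(\sqrt{1-a^2},1,1,\dots)$. Define
$$A=I+\frac{a}{(1-a)^2}(D-S)(D-S^\top),\qquad g=\sqrt{1-a^2}\sum_{d\ge0}a^de_d,\qquad h=e_0+aSg,$$
and $\gamma=1+a+a^2$. For a budget of $T$ calls, let $\mathcal C=\operatorname{span}(e_0,\dots,e_T,h)$ and $A_{\mathcal C}=\Pi_{\mathcal C}A|_{\mathcal C}$. The operators $A_{\mathcal C}$ and $A$ agree on $e_0,\dots,e_{T-1}$. On tensor products, these operators act on the first factor.

*2) The players.* The leaders' joint space is an orthogonal sum $\mathcal X=\bigoplus_{k\ge0}\bigoplus_{j=1}^r\mathcal X_{k,j}$. We call $k$ the *level*, and write $\mathcal X_k=\bigoplus_j\mathcal X_{k,j}$. Let $P_j$ project onto $\bigoplus_k\mathcal X_{k,j}$, and let $f_1,\dots,f_r$ be the standard basis of $\mathbb R^r$. For $\alpha\in\{0,1\}$, let $x^\alpha$ be the part of $x$ on levels of parity $\alpha$. Leader $(\alpha,j)$ controls $x^{\alpha j}=P_jx^\alpha$ without constraints.

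The two followers choose $y\in\mathcal Y=\mathcal C\otimes\mathbb R^r\otimes\mathcal X$ and $y'\in\mathbb R^r\otimes\mathcal X$. These spaces inherit their levels from $\mathcal X$. The parameters are $\sigma\in(0,1]$, $b\in\mathcal X_0$, a linear map $B:\mathcal Y\to\mathcal X$ that raises the level by one, and a symmetric level-preserving map $M$ on $\mathcal X$. With $B'(f_j\otimes x)=P_jM(I-\frac12P_j)x$, the costs are
$$\begin{aligned}
s^1&=\tfrac12\langle y,A_{\mathcal C}y\rangle-\langle x,By\rangle,\qquad s^2=\tfrac12\|y'\|^2-\langle x,B'y'\rangle,\\
\theta^{\alpha j}&=\tfrac\sigma2\|x^{\alpha j}\|^2-\langle b,x^{\alpha j}\rangle-\gamma\langle y,e_0\otimes f_j\otimes x^{1-\alpha}\rangle+\langle y',f_j\otimes x^\alpha\rangle .
\end{aligned}\tag{3}$$
All starting data are zero.

**Lemma 1.** Suppose $\|B\|^2+\max_j\|P_jM\|^2\le1$. Then game (3) satisfies Assumptions 1 and 2 with $\ell=3$, and
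$$\Psi(x)=(\sigma I+M-F)x-b,\qquad Fx=\sum\nolimits_jP_jB(h\otimes f_j\otimes x). \tag{4}$$
If Assumption 3 also holds, then $R_0=\|x^\diamond\|$.

*Proof:* Appendix A. ∎

## III. Algorithm Design

The algorithm keeps a *cache*. It consists of an anchor $w\in\Omega$, estimates $\tilde y,\tilde\lambda^1,\dots,\tilde\lambda^m$, and the vector $\tilde\Psi=\operatorname{col}([\nabla_x\mathcal L^j(w,\tilde y,\tilde\lambda^j)]_j)$. Its error $\mathcal E$ is given by
$$\mathcal E^2=\|\tilde y-y^*(w)\|^2+L^{-2}\sum\nolimits_j\|\tilde\lambda^j-\lambda^j(w)\|^2 .$$
Three questions guide the design.

**Q1: How can one linear system serve several leaders?** For $\xi\in\mathbb R^m$, write $\theta^\xi=\sum_j\xi_j\theta^j$, and define $\Phi^\xi,\lambda^\xi,\tilde\lambda^\xi$ in the same way. Given $x\in\Omega$, start from $y_{(0)}=\tilde y$, $\lambda_{(0)}=\tilde\lambda^\xi$ and $z_{(0)}=(w,\tilde y)$. Stage $n\ge1$ has two steps:

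- A sweep on $s(\cdot,x)$ from $y_{(n-1)}$ gives $y_{(n)}$. Put $z_{(n)}=(x,y_{(n)})$.
- A sweep on $\frac12\langle\lambda,H(z_{(n)})\lambda\rangle-\langle\nabla_y\theta^\xi(z_{(n)}),\lambda\rangle$ from $\lambda_{(n-1)}$ gives $\lambda_{(n)}$.

The vectors $G_n(\xi)=\nabla_x\theta^\xi(z_{(n)})-J(z_{(n)})\lambda_{(n)}$, $n\ge0$, approximate $\nabla\Phi^\xi(x)$.

**Q2: How does each leader recover its own gradient?** Draw independent uniform signs $\xi_j$. Independently, draw $\hat n\ge1$ with $\Pr(\hat n=n)=2^{-n}$. The randomized estimator is
$$\hat\Psi(x)=\tilde\Psi+2^{\hat n}\operatorname{col}\big(\xi_j[G_{\hat n}(\xi)-G_{\hat n-1}(\xi)]_j\big). \tag{5}$$
The deterministic estimator treats the leaders separately:
$$\hat\Psi(x)=\operatorname{col}\big([G_n(\mathbf 1_j)]_j\big),\qquad n=1+\lceil\log_{16}(\sqrt m\chi)\rceil . \tag{6}$$

**Q3: How is the cache moved to a new anchor $x$?** Run two stages for each $\xi=\mathbf 1_j$. Store $y_{(2)}$ and the $m$ vectors $\lambda_{(2)}$, and recompute $\tilde\Psi$.

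> **Algorithm 1: SE seeking with shared linear systems**
>
> **Initialize:** Variant R uses (5) and $\tau=1/m$. Variant D uses (6) and $\tau=1$. Set $\beta=\sqrt\tau/(32L)$. Fill the cache with the starting data at $w_0=x_0$.
>
> **Repeat** for $k=0,1,\dots$:
> 1. Set $\bar x_k=(1-\tau)x_k+\tau w_k$ and $v_k=\Pi_\Omega(\bar x_k-\beta\tilde\Psi)$.
> 2. Set $x_{k+1}=\Pi_\Omega(\bar x_k-\beta\hat\Psi(v_k))$.
> 3. Independently, with probability $\tau$, move the cache to $w_{k+1}=x_{k+1}$. Otherwise keep it, with $w_{k+1}=w_k$.

The sweeps decouple over followers. All other operations are local updates, broadcasts, or sums over leaders or clusters, which can be formed along a spanning tree of the leaders' graph. Variant R sends an expected $O(p+q)$ numbers per tree edge and iteration, and it never forms a J-H-I matrix.

## IV. Main Results

### A. Approximation Analysis

The first lemma limits the progress that a call can make on $r$ linear systems together, whatever superposition it uses.

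Let $\mathcal P$ be a Hilbert space and fix $\varphi_1,\dots,\varphi_r\in\mathcal P$. For a finite-dimensional subspace $V\subset\mathcal H\otimes\mathcal P$, let $E(V)$ be the Gram matrix of the vectors $\Pi_{V^\perp}(g\otimes\varphi_j)$.

**Lemma 2** (Progress of one call). Let $\mathcal U\subset\mathcal P$ be a finite-dimensional subspace, and let $\Gamma$ be the Gram matrix of the $\Pi_{\mathcal U^\perp}\varphi_j$. Suppose that $W=(e_0\otimes\mathcal U)\oplus SV$ contains $V$.

(a) For $y\in W$, we have $(D-S^\top)y\in W$ and $Ay\in W+\mathbb R\,S(D-S^\top)y$.

(b) Let $V\subseteq V'\subseteq W$ and $\dim V'\le\dim V+c$. Then $E(V)\succeq E(V')\succeq\Gamma$, and
$$\det(E(V')-\Gamma)\ge a^{2c}\det(E(V)-\Gamma).$$

*Proof:* Appendix B. ∎

We next reduce general algorithms to a restricted kind. In (3) the followers' costs are homogeneous quadratics. Any call can therefore be simulated by one *query* $(x,y,y')$, whose *answer* consists of
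$$By,\qquad A_{\mathcal C}y-B^\top x,\qquad B'y',\qquad y'-B'^\top x .$$

All these vectors split into *blocks* of $2r+1$ *types*. The types are the $2r$ leaders' spaces and the tail space $(\mathcal C\ominus\mathbb Re_0)\otimes\mathbb R^r\otimes\mathcal X$. The vector $x$ has one block of each leader type, while $y'$ and the $e_0$-part of $y$ have $r$ of each. The rest of $y$ is one tail block. The leaders' costs involve only inner products between blocks of equal type.

A *span run of length $T$* consists of $T$ queries followed by an output $\hat x$, subject to one restriction. Every block must lie in the span of the blocks of its type in $b$ and in earlier answers.

**Lemma 3** (Reduction to span runs). Fix finite-dimensional spaces, $b$, and $\sigma\ge3/\chi$. Let $\mathfrak G$ be the set of games (3) with these data that satisfy Assumptions 1–3 with $\ell=3$ and $m_\theta=3/\chi$.

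(a) If $\mathsf T_{\rm ran}\le T$, every game in $\mathfrak G$ has a span run of length $T$ with $\|\hat x-x^\diamond\|\le2\varepsilon\|x^\diamond\|$.

(b) If $\mathsf T_{\rm det}\le T$, a single deterministic rule, using only earlier answers, generates on every game in $\mathfrak G$ a span run of length $T$ with $\|\hat x-x^\diamond\|\le\varepsilon\|x^\diamond\|$.

*Proof:* Appendix C. ∎

### B. Lower Bounds

**Theorem 1** (Randomized algorithms). For $m\ge2$, $\kappa\ge9$, $\chi\ge60$ and $0<\varepsilon\le1/20$,
$$\mathsf T_{\rm ran}\ge\frac1{360}\lfloor m/2\rfloor\sqrt\kappa\,\chi\ln\frac1\varepsilon .$$

*Proof:* Appendix D. ∎

In the hard game, the follower's answers reach the leaders as mixtures that they cannot separate. Every gain in accuracy changes $r$ right-hand sides at once, and Lemma 2 bounds the rate at which the resulting work can be cleared.

**Theorem 2** (Deterministic algorithms). Under the same conditions,
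$$\mathsf T_{\rm det}\ge\frac1{1536}\lfloor m/2\rfloor^{3/2}\sqrt\kappa\,\chi\ln\frac1\varepsilon .$$

*Proof:* Appendix E. ∎

Here the leaders' couplings align, so the equilibrium spreads over about $\sqrt m\chi$ levels. An adversary hides each level for about $m\sqrt\kappa$ calls.

**Remark 2.** Both theorems use quadratic games with two followers and $\Omega=\mathbb R^q$, as in the constant step-size setting of [1]. They hold for every graph and every assignment of clusters. The dimension is exponentially large in Theorem 1 and polynomial in the parameters in Theorem 2. In Theorem 1, $\Psi$ has Lipschitz constant $\ell_\Phi\le2$. That bound is therefore also $\Omega(m\sqrt\kappa\,(\ell_\Phi/m_\theta)\log(1/\varepsilon))$.

### C. Convergence Analysis

For a vector $z(\xi)$, let $\|z\|_*^2$ denote either $\mathbb E\|z(\xi)\|^2$ for uniform signs or $\sum_j\|z(\mathbf 1_j)\|^2$. The next lemma holds for both choices.

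**Lemma 4** (Stage errors). Suppose Assumptions 1 and 2 hold, and put $\Delta=\|x-w\|+\mathcal E$. For all $n\ge0$,
$$\|y_{(n)}-y^*(x)\|\le\frac{\Delta}{4^n},\qquad \|\lambda_{(n)}-\lambda^\xi(x)\|_*\le\frac{3L\Delta}{4^n},\qquad \|G_n-\nabla\Phi^\xi(x)\|_*\le\frac{4L\Delta}{4^n}.$$

*Proof:* Appendix F. ∎

**Theorem 3.** Under Assumptions 1–3, both variants of Algorithm 1 satisfy
$$\mathbb E\|w_k-x^\diamond\|^2\le2(1-\beta m_\theta/4)^kR_0^2 .$$
Consequently, for $m\ge2$ and $0<\varepsilon\le1/2$, with absolute implied constants,
$$\mathsf T_{\rm ran}=O\big(m\sqrt\kappa\,\chi\ln\tfrac1\varepsilon\big),\qquad \mathsf T_{\rm det}=O\big(m^{3/2}\sqrt\kappa\,\chi\ln(m\chi)\ln\tfrac1\varepsilon\big).$$

*Proof:* Appendix G. ∎

### D. Quadratic Followers in the Original Units

For a fixed number of quadratic followers, the factor $\kappa^2$ in Remark 1 is necessary as well.

**Corollary 1.** Fix $N\ge3$. Consider games whose followers are quadratic, $\mu$-strongly convex and jointly $\kappa\mu$-smooth, whose leaders are $\ell_{\theta,1}$-smooth, and whose pseudo-gradient is $m_\theta$-strongly monotone. Measure $R_0$ in the units of Remark 1. Let $m\ge2$, $\kappa\ge18$, $\kappa_x:=\ell_{\theta,1}/m_\theta\ge1$ and $\varepsilon\le1/20$. The randomized complexity is
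$$\Theta\big(m\,\kappa^{5/2}\kappa_x\log(1/\varepsilon)\big).$$
The deterministic complexity is $\Omega(m^{3/2}\kappa^{5/2}\kappa_x\log(1/\varepsilon))$, and this is attained up to a factor $O(\log(m\kappa\kappa_x))$.

*Proof:* Appendix H. ∎

## V. Conclusion

For smooth, strongly monotone MLMF games in unrestricted dimension, the followers' worst-case workload grows linearly with the number of leaders when randomization is allowed. Without randomization it grows as $m^{3/2}$, up to a logarithm. No improvement of the communication network lowers these bounds. We have not determined whether the logarithm in the deterministic upper bound is necessary, or whether Theorem 1 holds in polynomial dimension.

## Appendix

### A. Proof of Lemma 1

Since $\|D-S^\top\|\le2$ and $1+4a/(1-a)^2=\kappa$, both $A$ and $A_{\mathcal C}$ have spectrum in $[1,\kappa]$. We have $\|g\|=1$, $\|h\|^2=1+a^2$ and
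$$g=\sqrt{1-a^2}\,e_0+aSg. \tag{7}$$
Hence $(D-S^\top)h=(1-a)g$ and $(D-S)g=(1-a^2)e_0-(1-a)Sg$. It follows that $Ah=\gamma e_0$, and so $A_{\mathcal C}h=\gamma e_0$.

The ranges of the $P_j$ are orthogonal, so $\|B'\|\le\max_j\|P_jM\|$. Thus $\|J\|^2\le\|B\|^2+\|B'\|^2\le1$. The Hessian of $\theta^{\alpha j}$ splits over the variables $(y,x^{1-\alpha})$ and $(y',x^\alpha)$. Its norm is at most $\max(\gamma,\sigma+1)\le3$.

The responses are $y=A_{\mathcal C}^{-1}B^\top x$ and $y'=B'^\top x$. After substitution, the last two terms of $\theta^{\alpha j}$ become
$$-\langle x,B(h\otimes f_j\otimes x^{1-\alpha})\rangle+\langle x^{\alpha j},M(x^\alpha-\tfrac12x^{\alpha j})\rangle .$$
The map $B$ reverses parity, while $M$ is symmetric and preserves it. Differentiating in $x^{\alpha j}$ gives (4). The responses and adjoint vectors vanish at $x=0$, so $R_0=\|x^\diamond\|$. ∎

### B. Proof of Lemma 2

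We have $DW=W$ and $S^\top W=V\subseteq W$. Part (a) follows from the definition of $A$.

By (7) and the orthogonal decomposition of $W$,
$$E(W)=(1-a^2)\Gamma+a^2E(V).$$
Put $\Sigma=E(V)-\Gamma$ and $\Sigma'=E(V')-\Gamma$. The inequalities $E(V)\succeq E(V')\succeq E(W)$ become $\Sigma\succeq\Sigma'\succeq a^2\Sigma$. Since $a<1$, both matrices are positive semidefinite.

If $\Sigma$ is singular, the determinant bound is trivial. Otherwise, the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ lie in $[a^2,1]$. At most $c$ of them differ from $1$, because $\Sigma-\Sigma'$ has rank at most $c$. ∎

### C. Proof of Lemma 3

Let $n$ be the total dimension of $(x,y,y')$. Below, $U$ consists of one linear isometry per type, applied to every block of that type.

*(a)* Fix a game in $\mathfrak G$, put $d=10(T+1)n$, and fix a unit vector $\omega\in\mathbb R^d$. Tensor every type with $\mathbb R^d$ and every operator with $I_d$, and replace $b$ by $b\otimes\omega$. Then rotate the types by independent Haar orthogonal matrices $U$. The resulting game has the same constants, and its equilibrium is $U(x^\diamond\otimes\omega)$. Its leaders' costs reveal only $U(b\otimes\omega)$.

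Run the algorithm on this game while sampling $U$ gradually. For each type, keep the subspace $K$ on which $U$ has been exposed. Initially $K$ is spanned by the corresponding block of $b\otimes\omega$, if there is one. Conditionally on the past, $U$ is a uniformly distributed isometry from $K^\perp$ onto $(UK)^\perp$.

Process the blocks of each query, and of the output, one at a time. If a block $z$ is not in $UK$, the preimage of its component orthogonal to $UK$ has a uniform direction in $K^\perp$. Generate this direction by projecting a fresh standard Gaussian vector onto $K^\perp$, and add it to $K$. Then $U^\top z$ lies in the span of the old $K$ and that Gaussian vector. Once a query has been processed, compute its unrotated answer and expose $U$ on the blocks of that answer.

The Gaussian vectors can be drawn in advance, one for each block of the $T$ queries and the output. View each as a matrix with $d$ columns. Their rows span a subspace $R\subset\mathbb R^d$ with a rotation-invariant law and dimension at most $(T+1)n$. Hence $\mathbb E\|\Pi_R\omega\|^2\le1/10$. By Markov's inequality, $\omega'=\Pi_{R^\perp}\omega$ has norm at least $1/2$ with probability at least $13/15$.

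Fix an outcome on which this holds and the algorithm succeeds. The map $\pi=I\otimes\omega'^\top/\|\omega'\|^2$ has norm at most $2$. It annihilates all the Gaussian vectors, sends $z\otimes\omega$ to $z$, and intertwines the answer maps of the tensored and original games. By induction, $\pi K$ is spanned by blocks of $b$ and of earlier answers in the original game.

Applying $\pi U^\top$ to the queries and the output therefore gives a span run. Its error is at most $2\|\hat x-U(x^\diamond\otimes\omega)\|\le2\varepsilon\|x^\diamond\|$.

*(b)* Embed each type, by an isometry $U$, in a space of dimension $(T+2)n$. Keep the formulas for the leaders' costs, with $Ub$ in place of $b$. Give follower $i$ the cost
$$s^i(U^\top y^i,U^\top x)+\tfrac12\|y^i-UU^\top y^i\|^2 .$$
The new pseudo-gradient is $\sigma x+U(M-F)U^\top x-Ub$. The game has the same constants, and its equilibrium is $Ux^\diamond$.

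Build $U$ during the run, starting with a fixed choice on the blocks of $b$. When the algorithm names a vector, project each block onto the current range of $U$ and pull it back. The result obeys the span restriction, and we submit it to the original game. Extend $U$ to the blocks of the answer, mapping new directions orthogonally to the current range and to all blocks named so far. After the output, complete $U$ in the same way. The dimension suffices for these choices.

For the final $U$, each pulled-back vector equals $U^\top$ applied to the named vector. The answers of the embedded game can therefore be computed during the run. This defines a rule that uses only earlier answers, and $\|U^\top\hat x-x^\diamond\|\le\|\hat x-Ux^\diamond\|\le\varepsilon\|x^\diamond\|$. ∎

### D. Proof of Theorem 1

*The game.* Let $T=\mathsf T_{\rm ran}$, $\delta=3/\chi\le1/20$ and $\rho=1-\delta$. We first allow infinitely many levels. Let $\mathcal X_{0,j}=\mathbb R$, and let $\mathcal X_{k+1,j}$ be a copy of $\mathcal C\otimes\mathbb R^r\otimes\mathcal X_k$. These identifications define isometries $I_j:\mathcal Y\to P_j\mathcal X$ with orthogonal ranges. Take a unit vector $b\in\mathcal X_{0,1}$ and set
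$$\sigma=1,\qquad M=0,\qquad B=\frac{\rho}{\sqrt{r(1+a^2)}}\sum_jI_j .$$
Then $\|B\|\le1$, and (4) gives $\|Fx\|=\rho\|x\|$. Thus $\Psi$ is $\delta$-strongly monotone and $2$-Lipschitz. Its zero $u=\sum_{k\ge0}F^kb$ satisfies
$$u=b+\frac{\rho}{\sqrt{r(1+a^2)}}\sum_jI_j(h\otimes f_j\otimes u). \tag{8}$$

Choose $n>T$ with $\rho^{n+1}\le\varepsilon$, keep the levels up to $n$, and compress $B$ to them. This finite game has the same constants. Its equilibrium $x^\diamond=\sum_{k\le n}F^kb$ satisfies $\|x^\diamond\|\le\|u\|$ and $\|u-x^\diamond\|\le\varepsilon\|u\|$. A span run of length $T$ stays on levels at most $T$, so it is also a run of the infinite game. Lemma 3(a) therefore supplies a span run with
$$\|\hat x-u\|\le3\varepsilon\|u\|. \tag{9}$$

*What the run can reach.* Let $Q_t$ be spanned by the even-level and odd-level parts of the $y$-components of the first $t$ queries. Define
$$V_t=(D-S^\top)Q_t,\qquad X_t=\mathbb Rb\oplus\bigoplus_jI_jQ_t,\qquad W_t=(e_0\otimes\mathbb R^r\otimes X_t)\oplus SV_t .$$
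These spaces increase with $t$ and are invariant under the parity projections. The space $X_t$ is also invariant under each $P_j$.

We claim that $Q_t,V_t\subseteq W_t$, and that every vector allowed after $t$ queries has $x\in X_t$, $y\in W_t$ and $y'\in\mathbb R^r\otimes X_t$. This is clear for $t=0$. Suppose it holds up to $t$. Parity invariance and Lemma 2(a) give
$$Q_{t+1},V_{t+1}\subseteq W_t,\qquad \dim V_{t+1}\le\dim V_t+2. \tag{10}$$
These inclusions show inductively that $W_t$ is supported on $e_0,\dots,e_t$, so $A_{\mathcal C}$ acts as $A$ on the query. The answer satisfies $By\in X_{t+1}$, $B^\top x\in Q_t$ and $Ay\in W_{t+1}$. The second follower returns only $0$ and $y'$. This proves the claim, and in particular $\hat x\in X_T$.

*The potential.* Take $\varphi_j=f_j\otimes u$ and $\mathcal U=\mathbb R^r\otimes X_t$ in Lemma 2. Then $\Gamma=d_tI$, where $d_t=\operatorname{dist}(u,X_t)^2$. Put
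$$\Sigma_t=E(V_t)-d_tI\succeq0,\qquad \nu_t=(\det\Sigma_t)^{1/r},\qquad \phi_t=d_t+\nu_t .$$
Since $E(V_0)=\|u\|^2I$, we have $\phi_0=\|u\|^2$.

We first show that $\nu_t$ is a small part of $\phi_t$. From $h=e_0+aSg$,
$$\operatorname{dist}(h\otimes\varphi_j,W_t)^2=d_t+a^2E(V_t)_{jj}=(1+a^2)d_t+a^2(\Sigma_t)_{jj}.$$
Using (8), the inclusion $Q_t\subseteq W_t$, (1) and $a\ge1/2$, we obtain
$$d_t=\frac{\rho^2}{r(1+a^2)}\sum_j\operatorname{dist}(h\otimes\varphi_j,Q_t)^2\ge\rho^2\Big(d_t+\frac{\nu_t}5\Big).$$
Thus $\rho^2\nu_t\le5(1-\rho^2)d_t$. Adding $(1-\rho^2)\nu_t$ to both sides gives
$$\nu_t\le5(1-\rho^2)\phi_t\le10\delta\phi_t,\qquad\text{so}\qquad d_t\ge\phi_t/2. \tag{11}$$

We next show that a call can reduce only this small part. Write
$$\Sigma_{t+1}=\big(E(V_{t+1})-d_tI\big)+(d_t-d_{t+1})I .$$
By (10), Lemma 2(b) and (1), $\nu_{t+1}\ge a^{4/r}\nu_t+d_t-d_{t+1}$. The weighted AM–GM inequality, (11) and (2) now give
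$$\phi_{t+1}\ge d_t+a^{4/r}\nu_t\ge a^{4\nu_t/(r\phi_t)}\phi_t\ge\exp\Big(-\frac{120\,\delta}{r\sqrt\kappa}\Big)\phi_t .$$

Combining this with (9) and (11),
$$9\varepsilon^2\ge\frac{d_T}{\|u\|^2}\ge\frac12\exp\Big(-\frac{360\,T}{r\sqrt\kappa\,\chi}\Big).$$
The theorem follows because $18\varepsilon^2\le\varepsilon$. ∎

### E. Proof of Theorem 2

Put
$$t_0=\lfloor r\sqrt\kappa/3\rfloor\ge r\sqrt\kappa/6,\qquad K=\max(1,\lceil\mathsf T_{\rm det}/t_0\rceil),\qquad T=Kt_0 .$$
Use the levels $0,\dots,2K-1$, with $\mathcal X_{k,j}$ spanned by one unit vector $v_{k,j}$. Set $\sigma=3/\chi$, $\Lambda=\sqrt r/32$ and $b=u_0=r^{-1/2}\sum_jv_{0,j}$.

We run the rule of Lemma 3(b) in phases $0,\dots,K-1$ of $t_0$ queries each. Meanwhile we construct unit vectors $u_k\in\mathcal X_k$ and maps $B_k$ from level $k$ of $\mathcal Y$ to $\mathcal X_{k+1}$.

*Phase $k$.* Answer with the provisional operators $\sum_{i<k}B_i$ and $\Lambda\sum_{i\le k}u_iu_i^\top$ in place of $B$ and $M$. All queries and answers then stay on levels at most $k$.

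Let $\pi_k=I\otimes I\otimes u_k^\top:\mathcal Y\to\mathcal C\otimes\mathbb R^r$. This map commutes with $A_{\mathcal C}$. It annihilates the $\mathcal Y$-components of answers from earlier phases, and the range of $B_i^\top$ for $i<k$.

Start the phase with $V=\{0\}$, and add $(D-S^\top)\pi_ky$ to $V$ after each query. Apply Lemma 2 with $\mathcal U=\mathcal P=\mathbb R^r$ and $\varphi_j=f_j$, so that $\Gamma=0$. By part (a) and induction, the current space $W=(e_0\otimes\mathbb R^r)\oplus SV$ contains $V$ and the next $\pi_ky$. That vector is supported on $e_0,\dots,e_{t_0-1}$, where $A_{\mathcal C}$ acts as $A$.

Let $E=E(V)$ at the end of the phase. Part (b), (1) and (2) give
$$E\preceq I,\qquad \operatorname{tr}E/r\ge a^{2t_0/r}\ge e^{-2}>1/8 .$$

*The next link.* Only now define
$$z_j=S\,\Pi_{V^\perp}(g\otimes f_j),\qquad \tilde u=a\sum_jE_{jj}v_{k+1,j},\qquad u_{k+1}=\frac{\tilde u}{\|\tilde u\|},$$
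$$B_ky=\frac{\Lambda}{\|\tilde u\|}\sum_j\langle z_j,\pi_ky\rangle\, v_{k+1,j}.$$
The $z_j$ lie in $\mathcal C\otimes\mathbb R^r$ and are orthogonal to $W$. Their Gram matrix is $E$, and $\langle z_j,h\otimes f_j\rangle=aE_{jj}$. Moreover, $\|\tilde u\|\ge a\operatorname{tr}E/\sqrt r\ge2\Lambda$. Consequently,
$$\|B_k\|\le\tfrac12,\qquad \Lambda\|P_ju_{k+1}\|\le\tfrac12,\qquad \sum_jP_jB_k(h\otimes f_j\otimes x)=\Lambda\langle u_k,x\rangle u_{k+1}. \tag{12}$$
For $K\le k\le2K-2$, use the same formulas with $V=\{0\}$. Finally, set $B=\sum_kB_k$ and $M=\Lambda\sum_ku_ku_k^\top$.

*Consistency.* Consider a query of phase $k$. Its levels give $B_i^\top x=0$ for $i\ge k$ and $B_iy=0$ for $i>k$. Also $B_ky=0$, because $\pi_ky\in W$. The maps $B'$ and $B'^\top$ preserve levels, so the later terms of $M$ have no effect. Every provisional answer is therefore an answer of the final game.

*The equilibrium.* By (12) and $\Lambda\|P_ju_0\|=1/32$, we have $\|B\|\le1/2$ and $\|P_jM\|\le1/2$. Lemma 1 applies, with $F=\Lambda\sum_{k\le2K-2}u_{k+1}u_k^\top$. Since $\langle x,(M-F)x\rangle\ge0$, the game belongs to $\mathfrak G$. Its equilibrium is
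$$x^\diamond=\frac1{\sigma+\Lambda}\sum_{k=0}^{2K-1}\varrho^ku_k,\qquad \varrho=\frac\Lambda{\sigma+\Lambda}\ge\exp\Big(-\frac{96}{\sqrt r\,\chi}\Big).$$

The output lies on levels below $K$. Hence $\varepsilon^2\ge\varrho^{2K}/(1+\varrho^{2K})\ge\varrho^{2K}/2$, and
$$K\ge\frac{\sqrt r\,\chi}{192}\ln\frac1{2\varepsilon^2}\ge\frac{\sqrt r\,\chi}{128}\ln\frac1\varepsilon>1 .$$
Thus $K\ge2$, and $\mathsf T_{\rm det}>(K-1)t_0\ge Kr\sqrt\kappa/12$. This gives the stated bound. ∎

### F. Proof of Lemma 4

Both choices of norm satisfy $\|\sum_j\xi_jz^j\|_*^2=\sum_j\|z^j\|^2$ for vectors $z^j$ that do not depend on $\xi$. The points $z_{(n)}$ do not depend on $\xi$. The first bound follows from $\|\tilde y-y^*(x)\|\le\Delta$ and the contraction of a sweep.

Since $H\succeq I$, Assumption 2 gives
$$\|\lambda^j(x)-\lambda^j(w)\|\le\|\nabla_y\mathcal L^j(x,y^*(x),\lambda^j(w))\|\le\sqrt2\,\ell\|x-w\| .$$
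Hence $\eta_n:=\|\lambda_{(n)}-\lambda^\xi(x)\|_*$ satisfies $\eta_0\le2L\Delta$.

The exact minimizer in the second step of stage $n$ differs from $\lambda^\xi(x)$ by
$$H(z_{(n)})^{-1}\sum\nolimits_j\xi_j\nabla_y\mathcal L^j(z_{(n)},\lambda^j(x)),$$
whose $*$-norm is at most $4^{-n}L\Delta$. Therefore $\eta_n\le\frac18\eta_{n-1}+\frac98\,4^{-n}L\Delta$. Induction gives the second bound.

Finally, Assumption 2 and $\|J\|\le1$ give
$$\|G_n-\nabla\Phi^\xi(x)\|_*\le L\|z_{(n)}-(x,y^*(x))\|+\eta_n .$$
For $n=0$, each term is at most $2L\Delta$. For $n\ge1$, apply the first two bounds. ∎

### G. Proof of Theorem 3

Condition on the state at iteration $k$, drop the index, and mark the next state by $+$. Put $d=\|v-w\|^2$ and $\Delta=\|v-w\|+\mathcal E$, so that $\Delta^2\le2(d+\mathcal E^2)$. Write $\hat\Psi=\hat\Psi(v)$.

*The estimators.* For (5), averaging over $\hat n$ gives a telescoping series, which converges by Lemma 4. Since $\mathbb E\,\xi\xi^\top=I$,
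$$\mathbb E\hat\Psi=\tilde\Psi+\mathbb E\operatorname{col}\big(\xi_j[\nabla\Phi^\xi(v)-G_0(\xi)]_j\big)=\Psi(v).$$
Lemma 4 also gives
$$\mathbb E\|\hat\Psi-\tilde\Psi\|^2\le\sum_{n\ge1}2^n(20\cdot4^{-n}L\Delta)^2\le58L^2\Delta^2 .$$

For (6), Lemma 4 gives $\|\hat\Psi-\Psi(v)\|\le\sqrt{Lm_\theta}\,\Delta$ and $\|\hat\Psi-\tilde\Psi\|\le5L\Delta$. In particular,
$$2\beta|\langle\hat\Psi-\Psi(v),v-x^\diamond\rangle|\le\beta m_\theta\|v-x^\diamond\|^2+\beta L\Delta^2 .$$

We have $\langle\Psi(v),v-x^\diamond\rangle\ge m_\theta\|v-x^\diamond\|^2$ and $\beta=\sqrt\tau/(32L)$. Both variants therefore satisfy
$$\beta^2\mathbb E\|\hat\Psi-\tilde\Psi\|^2\le\tfrac\tau8(d+\mathcal E^2), \tag{13}$$
$$\mathbb E\big[\beta^2\|\hat\Psi-\tilde\Psi\|^2-2\beta\langle\hat\Psi,v-x^\diamond\rangle\big]\le\tfrac\tau8(d+\mathcal E^2)-\beta m_\theta\|v-x^\diamond\|^2. \tag{14}$$

*One iteration.* The two projections give
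$$2\beta\langle\hat\Psi,x^+-x^\diamond\rangle\le\|\bar x-x^\diamond\|^2-\|x^+-x^\diamond\|^2-\|\bar x-x^+\|^2,$$
$$2\beta\langle\tilde\Psi,v-x^+\rangle\le\|\bar x-x^+\|^2-\|v-x^+\|^2-\|\bar x-v\|^2 .$$
Add them, and use $2\beta\langle\hat\Psi-\tilde\Psi,v-x^+\rangle-\|v-x^+\|^2\le\beta^2\|\hat\Psi-\tilde\Psi\|^2$. The expression $\|\bar x-x^\diamond\|^2-\|\bar x-v\|^2$ is affine in $\bar x$. With (14), we obtain
$$\begin{aligned}
\mathbb E\|x^+-x^\diamond\|^2\le{}&(1-\tau)\big(\|x-x^\diamond\|^2-\|x-v\|^2\big)+\tau\big(\|w-x^\diamond\|^2-d\big)\\
&-\beta m_\theta\|v-x^\diamond\|^2+\tfrac\tau8(d+\mathcal E^2).
\end{aligned}\tag{15}$$

By Lemma 4, moving the cache leaves a squared error of at most
$$\tfrac{10}{256}(\|x^+-w\|+\mathcal E)^2\le\tfrac1{12}(\|x^+-w\|^2+\mathcal E^2).$$
Since $\|x^+-v\|\le\beta\|\hat\Psi-\tilde\Psi\|$, (13) gives $\mathbb E\|x^+-w\|^2\le3d+\mathcal E^2$. Hence
$$\mathbb E(\mathcal E^+)^2\le(1-\tfrac{5\tau}6)\mathcal E^2+\tfrac\tau4d. \tag{16}$$

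Let $\mathcal V=(1-\tau)\|x-x^\diamond\|^2+\|w-x^\diamond\|^2+\frac12\mathcal E^2$. Step 3 of the algorithm, (15) and (16) yield
$$\mathcal V-\mathbb E\mathcal V^+\ge\beta m_\theta\|v-x^\diamond\|^2+(1-\tau)\|x-v\|^2+\tfrac\tau2d+\tfrac\tau4\mathcal E^2 .$$
On the other hand,
$$\mathcal V\le4\|v-x^\diamond\|^2+2(1-\tau)\|x-v\|^2+2d+\tfrac12\mathcal E^2 .$$
Since $\beta m_\theta\le\tau$, we get $\mathbb E\mathcal V^+\le(1-\beta m_\theta/4)\mathcal V$. Initially $\mathcal V\le2R_0^2$, which proves the rate.

*Counting calls.* Initialization takes $m$ calls. In variant R, the estimator costs $O(\sqrt\kappa)$ calls in expectation, and a move costing $O(m\sqrt\kappa)$ occurs with probability $1/m$. After $O(m\chi\ln(1/\varepsilon))$ iterations, the mean squared error is at most $\varepsilon^2R_0^2/4$. Abort if the number of calls exceeds four times the bound on its expectation. Two applications of Markov's inequality give success probability at least $1/2$.

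Variant D needs $O(\sqrt m\chi\ln(1/\varepsilon))$ iterations, each with $O(m\sqrt\kappa\ln(m\chi))$ calls. ∎

### H. Proof of Corollary 1

The upper bounds follow from Theorem 3 and Remark 1, with $\chi=N\kappa^2\kappa_x$.

For the lower bounds, scale so that $\mu=1$. Take the hard games of Theorems 1 and 2 with follower condition number $\zeta=\kappa/2\ge9$ and $\chi=\zeta^2\kappa_x\ge81$. Replace $s^i(y^i,x)$ by $s^i(y^i,\zeta x)$. Add a follower with cost $\frac12\|y''\|^2-\zeta\langle y'',x\rangle$, whose response is $\zeta x$. Replace $x$ by $y''$ in all leaders' costs, and add uncoupled followers until there are $N$.

Every follower is now $2\zeta$-smooth, and every leader is $3$-smooth. The reduced costs are $\Phi^j(\zeta x)$, so the monotonicity modulus is $3\zeta^2/\chi=3/\kappa_x$. One call to the old game simulates one call to the new game, and relative errors are unchanged. The two theorems now give the stated bounds. ∎
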